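# When Do Diffusion Samplers Need Importance Weights? Mode Coverage from the Unweighted Replay Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion samplers trained without data often regress on the target score at re-noised copies of their own outputs. Such points follow neither the target's marginals nor the sampler's trajectories, so the usual error bounds do not apply. Importance Weighted Score Matching responds by reweighting them toward the target. We ask what the loss guarantees *without* the weights.

We prove that if the noise-prediction error is at most $K$, then the squared Hellinger distance to the target is at most $Ce^{10K^2}$ times the unweighted loss, plus an initialization term. The constant $C$ is absolute: it does not depend on the target, the dimension or the range of noise levels. This follows from a general inequality, which shows that the loss can be fooled only by a burst of error within a single decade of noise. The order $K^2$ in the exponent is optimal, even for a standard Gaussian target, and in the extremal examples every reweighting needs exponentially many samples to notice the error. For clipped networks we give a second guarantee that assumes no prior accuracy.

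## 1 Introduction

A sampler for a density $\pi\propto e^{-E}$ should give every mode its proper mass. For diffusion samplers, this follows when the score error is small under the noised target $p_t$ [3]. Without data, however, $p_t$ cannot be sampled. Iterated Denoising Energy Matching (iDEM) [2] therefore stores the sampler's outputs in a replay buffer, adds fresh noise, and trains under the resulting law $p_t^{\mathcal B}$.

Wang et al. [1] object that a mode missing from the buffer is also missing from this loss. They regard the unweighted objective as a heuristic and restore the forward KL objective with weights $p_t/p_t^{\mathcal B}$. Their error bounds depend on the second moment of these weights, which itself measures how well the buffer covers the target. This leaves a prior question: **can a sampler have a small unweighted loss on its own buffer and still be wrong?**

In this work we answer the question for arbitrary targets.

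- The loss controls the sampling error unless the sampler makes a large error within one decade of noise (Proposition 1).
- Under a bounded noise-prediction error, the unweighted loss controls the ideal weighted loss of [1]. For linear models, unweighted training converges from any initialization (Propositions 2 and 3).
- Clipping the network replaces the accuracy assumption, at a cost exponential in the dimension (Proposition 4).
- Large bursts do fool the loss, and they also fool every weighted version of feasible size (Proposition 5).

## 2 Background

**Problem Setup.** We use the variance-exploding process, with the accumulated noise variance $t\in[0,T]$ as time. Let $\phi_t$ be the density of $\mathcal N(0,tI)$. The target $\pi$ is any probability measure on $\mathbb R^d$, and $p_t=\pi*\phi_t$.

A model is a measurable, locally bounded field $s_t(x)$ on $(0,T]\times\mathbb R^d$. Its error is $u_t=s_t-\nabla\log p_t$, and $\sqrt t\,|u_t|$ is its *noise-prediction error*. The sampler runs from $T$ down to $0$:
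$$X_T\sim q_T,\qquad X_t=X_T+\int_t^T s_\tau(X_\tau)\,d\tau+B_{T-t}.$$
Let $\mathbb Q$ be the law of any weak solution that has a limit $X_0$. Write $q_t$ for its marginals and $\mu=q_0$ for its output law.

Let $\mathbb P$ be the law of Brownian motion started from $\pi$. Read backward, it solves the same equation with $s_t=\nabla\log p_t$ and initial law $p_T$. The initialization error is $\varepsilon=\mathrm{KL}(q_T\|p_T)$. For $q_T=\mathcal N(0,TI)$, convexity gives $\varepsilon\le\mathbb E_\pi|x|^2/(2T)$.

**The Two Losses.** A buffer filled by the current sampler induces $p_t^{\mathcal B}=\mu*\phi_t$. The objectives compared in [1] are
$$L_{\rm buf}=\int_0^T\mathbb E_{p_t^{\mathcal B}}|u_t|^2\,dt,\qquad L_{\rm ideal}=\int_0^T\mathbb E_{p_t^{\mathcal B}}\Big[\frac{p_t}{p_t^{\mathcal B}}|u_t|^2\Big]dt .$$
We keep the time weighting $g^2$ of [1, Proposition 1]. Our $L_{\rm buf}$ is at most $\max g^2$ times the version that omits it. If only a fraction $\alpha$ of the buffer is fresh, the expected buffer loss is still at least $\alpha L_{\rm buf}$.

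**Mode Coverage.** We use $H^2(\pi,\mu)=\int(\sqrt{d\pi}-\sqrt{d\mu})^2$, which is at most either KL divergence and at most $2\,\mathrm{TV}$. The triangle inequality in $L^2$ gives
$$\big|\sqrt{\mathbb E_\pi f}-\sqrt{\mathbb E_\mu f}\big|\le\sqrt a\,H(\pi,\mu)\qquad\text{for }0\le f\le a.\tag{1}$$
Thus every set of target mass at least $4H^2$ receives at least a quarter of that mass.

**Path Notations.** Put $A_t=\int_t^T|u_\tau(X_\tau)|^2d\tau$ and $A=A_0$. The times $t_k=100^{-k}T$ divide the noise level $\sqrt t$ into decades. The largest error in one decade is
$$A^*=\sup_{k\ge0}\,(A_{t_{k+1}}-A_{t_k}).$$
The symbol $\mathbb E_x$ refers to Brownian motion started from $X_0=x$.

## 3 Results

We state the general inequality (Section 3.1), apply it to the two losses (Section 3.2) and to training (Section 3.3), and then treat clipped networks (Section 3.4). Proofs are in Appendix A.

### 3.1 Only a Burst Can Fool the Replay Loss

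**Proposition 1.** *There is an absolute constant $C$ such that, for every dimension, target, horizon, model and $\kappa\ge0$,*
$$H^2(\pi,\mu)\le Ce^{2\kappa}L_{\rm buf}+6\,\mathbb Q(A^*>\kappa)+5\varepsilon .$$

There are infinitely many decades, and the model may spend $\kappa$ in each. The total error $A$ may therefore be infinite. No absolute continuity between $\mu$ and $\pi$ is assumed.

The proof raises an alarm when $A_t$ passes a random threshold. The chance of an alarm along the sampler's path controls $H^2$, while its chance along a re-noised path is at most $L_{\rm buf}$. We must show that an alarm during generation leaves an output from which re-noising can raise it again.

Later errors might erase that trace by moving the output. But $j$ decades after the alarm the sampler has spent only $O(j\kappa)$, and the cost of a move that is visible at the alarm's scale grows geometrically in $j$. Gaussian isoperimetry makes this comparison dimension-free. An upcrossing argument avoids a union bound over the decade of the alarm.

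The proof uses only that $A_t$ depends on the path over $[t,T]$. It therefore also covers Euler discretizations, with $u_t$ the frozen drift minus the true score and $L_{\rm buf}=\int\mathbb E_xA\,\mu(dx)$.

### 3.2 Removing the Weights

**Proposition 2.** *Let $\sigma_t^2=t+\sigma_{\min}^2$ with $\sigma_{\min}\ge0$, and suppose $\sigma_t|u_t(x)|\le K$ for all $t,x$. Then*
$$H^2(\pi,\mu)\le Ce^{10K^2}L_{\rm buf}+5\varepsilon .$$
*If $\sigma_{\min}>0$ and $\ell=\log(1+T/\sigma_{\min}^2)$, then also*
$$L_{\rm ideal}\le2L_{\rm buf}+2K^2\ell\,\big(Ce^{10K^2}L_{\rm buf}+5\varepsilon\big).$$

The first bound is linear in the loss. When $\varepsilon=0$, dropping a mode of mass $\delta$ costs at least $\delta e^{-10K^2}/C$, wherever that mode lies.

A direct change of measure behaves differently. Take $q_T=p_T$ and $G(x)=\mathbb E_xA\le K^2\ell$. The entropy inequality and Girsanov's theorem give
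$$L_{\rm ideal}\le\mathrm{KL}(\pi\|\mu)+\log\mathbb E_\mu e^G\le\tfrac12L_{\rm ideal}+e^{K^2\ell}L_{\rm buf}.\tag{2}$$
The factor $e^{K^2\ell}=(1+T/\sigma_{\min}^2)^{K^2}$ diverges with the noise range. Proposition 2 removes this dependence from the Hellinger bound and makes it logarithmic for $L_{\rm ideal}$.

### 3.3 Convergence of Unweighted Training

Fix $\sigma_{\min}>0$. Consider models $s^\theta_t=s^0_t+\Psi_t\theta/\sigma_t$ with feature matrices satisfying $\|\Psi_t(x)\|_{\rm op}\le1$. Let $\theta$ range over a closed convex set of diameter $K$ that contains a parameter $\theta^*$ giving the true score.

Each training step draws an output of the current sampler and a time $t$ with density $1/(\ell\sigma_t^2)$. It re-noises the output to a point $x$ and obtains a score label $\hat S$ there. It then takes a projected gradient step on $\frac12\sigma_t^2|s_t^\theta(x)-\hat S|^2$.

**Proposition 3.** *Suppose that, given the past and $(t,x)$, the error $\sigma_t(\hat S-\nabla\log p_t(x))$ has mean of norm at most $b$ and second moment at most $v^2$. With step size $K/((K+v)\sqrt N)$ and any initialization, the output laws $\mu_1,\dots,\mu_N$ of the iterates satisfy*
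$$\frac1N\sum_{i=1}^N\mathbb E\,H^2(\pi,\mu_i)\le Ce^{10K^2}K\ell\Big(\frac{K+v}{\sqrt N}+b\Big)+5\varepsilon .$$

### 3.4 Clipped Networks

A bound on $u_t$ involves the unknown score. A bound on $s_t$ can be enforced by the architecture.

**Proposition 4.** *Let $q_T=\mathcal N(0,TI)$ and $\sqrt t\,|s_t(x)|\le K$ for all $t,x$. Then, as measures,*
$$q_t\le e^{4d+11K^2}p_t^{\mathcal B}\qquad\text{for all }0<t\le T.$$
*If also $K\ge\sqrt d$ and $\pi$ has Fisher information $J$, then for every $\tau\in(0,T]$,*
$$H^2(\pi,\mu)\le e^{4d+11K^2}L_{\rm buf}+2\log(T/\tau)\,e^{-(K-\sqrt d)^2/2}+\tau J+\frac{\mathbb E_\pi|x|^2}{T}.$$

The re-noised buffer thus covers every state that a clipped sampler visits. The factor multiplying the loss does not depend on the number or separation of the modes.

## 4 Related Works

The closest works are [1] and [2]. The latter observes that the exact minimizer is the same under every training law with full support, which gives no bound at positive loss. The former bounds the error in estimating $L_{\rm ideal}$, assuming a uniformly bounded score error and a finite second moment of the weights. Proposition 2 weakens the first assumption and drops the second.

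Other guarantees measure the error under one of two laws. The target marginals $p_t$ are used in [3] and in the recent refinements [6, 7]. The sampler's trajectories are used in control-based samplers [4], imitation learning [5] and on-policy distillation [8]. Changes of measure between these two laws, through exponential moments or clipping, appear in [9, 10]. To our knowledge, no earlier result bounds the sampling error for general targets by the loss on re-noised outputs without assuming coverage. Empirically, [11] reports that importance weighting destabilized a related data-free method.

Our tools are classical: Hellinger bounds by stopped drift energy [15], Azéma's supermartingale of a random time [16], Doob's upcrossing argument, Hamilton's gradient estimate [13] and Gaussian isoperimetry [12]. Proposition 3 uses the reduction of [5] with the regret bound of [17]. Proposition 4 rests on a Gaussian bound of Aronson type [14].

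## 5 Examples

The following examples show that bursts are a real obstruction. Take $T\ge2$ and $q_T=p_T$, so that $\varepsilon=0$. For $\rho>0$, put $v=(\rho,0,\dots,0)$ and $\eta=e^{-\rho^2/54}$.

**Proposition 5.** *In each case below there is a model whose error vanishes for $t\notin[1,2]$ and satisfies*
$$|u_t|\le5\rho,\qquad p_t^{\mathcal B}(u_t\ne0)\le5\eta,\qquad\text{and hence}\qquad L_{\rm buf}\le125\rho^2\eta .$$

*(a) A lost mode: $d\ge1$, $\pi=\frac12(\delta_{-v}+\delta_v)$, and $\mu(\{v\})\ge1-4\eta$.*

*(b) A displaced Gaussian: $d\ge2$, $\pi=\mathcal N(0,I)$, each $u_t$ is $15$-Lipschitz, and $\mathrm{TV}(\mu,\mathcal N(v,I))\le2\eta$.*

**Optimality of the Exponent.** Here $A^*\le25\rho^2$ and $t|u_t|^2\le50\rho^2$, while $H^2(\pi,\mu)$ stays bounded away from zero as $\rho\to\infty$. The best factors in the Hellinger bounds of Propositions 1 and 2 are therefore $e^{\Theta(\kappa)}$ and $e^{\Theta(K^2)}$. By (b), this holds even for a strongly log-concave target and a Lipschitz model.

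**The Critical Envelope.** Let $\psi$ be positive and nonincreasing on $(0,T]$. A bound $H^2\le C_\psi(L_{\rm buf}+\varepsilon)$ holds for all targets and all models with $|u_t|\le\psi(t)$ **if and only if** $\sup_t\sqrt t\,\psi(t)<\infty$.

Sufficiency is Proposition 2. For necessity, given $\rho$, choose $t$ with $\sqrt t\,\psi(t)\ge5\sqrt2\rho$. Brownian scaling moves example (a) to the window $[t/2,t]$, where it lies under $\psi$, and preserves $H$ and $L_{\rm buf}$.

**Effects of Importance Weights.** Take $n$ training points $(t_i,x_i)$ with $x_i\sim p_{t_i}^{\mathcal B}$ given $t_i$. They may be arbitrarily dependent, as are the sibling samples in [1]. With probability at least $1-5n\eta$, the model equals the true score at all of them. On that event every weighted regression loss, with any weights and labels, gives the wrong model the same value as the true score. Reweighting therefore needs $n=e^{\Omega(K^2)}$ points to detect these failures.

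## 6 Conclusions and Limitations

The unweighted replay loss controls mode coverage for every target when the noise-prediction error is bounded, and no larger monotone error envelope has this property. The worst-case price is $e^{\Theta(K^2)}$, which reweighting the same points does not avoid.

Our constant $C$ is very large, and the upper and lower exponents match only in order. For small $K$ or a short noise range, (2) is numerically better. In high dimension, $K^2$ may itself be of order $d$. We have not addressed the cost of accurate score labels. Finally, weights may still help optimization or the use of limited model capacity, so our results are compatible with the experiments of [1].

## Appendix A Proof Collections

### A.1 Proof of Proposition 1

Assume that $\varepsilon$ and $L_{\rm buf}$ are finite. Write $H=H(\pi,\mu)$ and $\beta=\mathbb E_{\mathbb Q}(A\wedge1)$. Under every path law, adjoin an independent variable $U$ uniform on $(0,1)$. The decade of the alarm is
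$$\nu=\min\{k\ge1:A_{t_k}>U\},$$
with $\nu=\infty$ if there is none. Then $\mathbb Q(\nu<\infty)=\beta$.

Put $V(x)=\mathbb E_x(A\wedge1)$ and $m(a)=\mathbb E_\pi(V\wedge a)$. Since $\mathbb E_\mu V\le L_{\rm buf}$, inequality (1) gives
$$m(a)\le2L_{\rm buf}+2aH^2.\tag{3}$$

**Step 1: a stopped change of measure.** For $b\ge1$, let $\mathbb Q^b$ be the law of the process that coincides with the sampler until $A_t$ reaches $b$ and follows the true score afterward.

**Lemma 1.** *We have $H^2\le2\varepsilon+5\beta$. Moreover, for every event $F$ and every $y>0$,*
$$\mathbb Q^b(F)\le e^{b/2+y\sqrt b+y+1}\,\mathbb P(F)+\beta/y^2+\varepsilon/y .$$

*Proof.* The true reverse equation has a locally Lipschitz drift for $t>0$. From any starting point its unique solution is a mixture of Brownian bridges.

Under $\mathbb Q^b$, the additional drift has energy $A\wedge b\le b$, so Novikov's condition holds. By Girsanov's theorem,
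$$\log\frac{d\mathbb Q^b}{d\mathbb P}=R+N+\tfrac12(A\wedge b),\qquad R=\log\frac{dq_T}{dp_T}(X_T).$$
Under $\mathbb Q^b$, the stochastic integral $N$ is centered, with variance $\mathbb E_{\mathbb Q}(A\wedge b)\le b\beta$. Chebyshev's inequality gives $\mathbb Q^b(N>y\sqrt b)\le\beta/y^2$.

Also $\mathbb E_{q_T}(R-1)_+\le\mathbb E_{q_T}(R-1+e^{-R})\le\varepsilon$, so $\mathbb Q^b(R>1+y)\le\varepsilon/y$. Outside these two events the density is at most the stated exponential. This proves the second claim.

For the first, note that $\mathrm{KL}(\mathbb Q^1\|\mathbb P)=\varepsilon+\beta/2$ and $\mathrm{TV}(\mathbb Q,\mathbb Q^1)\le\mathbb Q(A\ge1)\le\beta$. Data processing and the triangle inequality give $H^2\le2(\varepsilon+\beta/2)+4\beta$. ∎

**Step 2: bounds summed over all decades.** Let $f_k(x)$ be the mean of $A_{t_k}\wedge1$ for Brownian motion on $[t_k,T]$ started from $X_{t_k}=x$. For $k,j\ge1$, define on every path
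$$W_{k,j}=(f_k*\phi_{t_k-t_{k+j}})(X_{t_{k+j}}).$$
Let $\mathcal G_i=\sigma(X_t:t\le t_i)$. Under $\mathbb P$, the Markov property gives $W_{k,j}=\mathbb P(\nu\le k\mid\mathcal G_{k+j})$. Hence
$$W_{k,j+1}=\mathbb E_{\mathbb P}[W_{k,j}\mid\mathcal G_{k+j+1}]\le W_{k+1,j}.\tag{4}$$
On every continuous path,
$$\lim_{j\to\infty}W_{k,j}=(f_k*\phi_{t_k})(X_0)\le V(X_0).\tag{5}$$

**Lemma 2.** *For $a>0$ and $j\ge1$,*
$$\mathbb P(\nu<\infty,\ W_{\nu,1}<a)\le m(a),\qquad\sum_{k\ge1}\mathbb E_{\mathbb P}\big[(W_{k,j}-a)_+;\ W_{k,j+1}<a\big]\le m(a).$$

*Proof.* Fix $n$, and let $k^*$ be the largest $k\le n$ with $W_{k,1}<a$, if one exists. Then $\{k^*=k\}\in\mathcal G_{k+1}$. If $\nu\le n$ and $W_{\nu,1}<a$, then $\nu\le k^*$. Therefore
$$\mathbb P(\nu\le n,\ W_{\nu,1}<a\mid X_0)\le\sum_{k\le n}\mathbb E_{\mathbb P}[W_{k,1};\ k^*=k\mid X_0]\le a .$$
The left side is also at most $V(X_0)$. Integrating and letting $n\to\infty$ proves the first bound.

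For the second, consider
$$D_k=W_{k,j+1}\wedge a-\mathbb E_{\mathbb P}[W_{k,j}\wedge a\mid\mathcal G_{k+j+1}].$$
By (4) and Jensen's inequality, $D_k\ge0$. On $\{W_{k,j+1}<a\}$ it equals $\mathbb E_{\mathbb P}[(W_{k,j}-a)_+\mid\mathcal G_{k+j+1}]$. So the $k$-th summand is at most
$$\mathbb E_{\mathbb P}D_k\le\mathbb E_{\mathbb P}(W_{k+1,j}\wedge a)-\mathbb E_{\mathbb P}(W_{k,j}\wedge a).$$
The sum over $k\le n$ telescopes and is at most $\mathbb E_{\mathbb P}(W_{n+1,j}\wedge a)$. By Jensen's inequality conditionally on $X_0$, this is at most $m(a)$. ∎

**Step 3: two Gaussian facts.**

**Lemma 3.** *(i) If $0\le f\le1$ is not almost everywhere zero, then $\sqrt{2\log(1/(f*\phi_\tau))}$ is $\tau^{-1/2}$-Lipschitz.*

*(ii) If a set has standard Gaussian probability $p$, and its $r$-neighborhood has probability at most $p'<1$, then $p\le e^{-r^2/4}p'/(1-p')$.*

*Proof.* (i) Put $g=f*\phi_\tau$. We may assume $0<g<1$. The density $f(y)\phi_\tau(y-x)/g(x)$ has mean $x+\tau\nabla\log g(x)$. Its relative entropy with respect to $\mathcal N(x,\tau I)$ is at most $\log(1/g(x))$. A shift of the mean by $z$ costs relative entropy at least $|z|^2/(2\tau)$. Thus $\tau|\nabla\log g|^2\le2\log(1/g)$, which is the claim.

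(ii) Let $\Phi$ be the normal distribution function. Gaussian isoperimetry [12] states that if $p=\Phi(x)$, then the $r$-neighborhood has probability at least $\Phi(x+r)$. By Mills' inequality, the derivative of $\log(\Phi/(1-\Phi))$ at $z$ is at least $|z|$. Its increment over an interval of length $r$ is therefore at least $r^2/4$. ∎

**Step 4: the trace of an alarm rarely disappears under $\mathbb P$.** For $j\ge0$, set
$$b_j=1+(j+2)\kappa,\qquad y_j=2^{j+2},\qquad\zeta_j=\sqrt{b_j/2}+y_j .$$
Since $y_j^2\ge y_j+1+6(j+1)$,
$$\zeta_j^2\ge\big(b_j/2+y_j\sqrt{b_j}+y_j+1\big)+6(j+1).\tag{6}$$
Define $z_1=\sqrt2\,\zeta_0$ and, for $j\ge1$,
$$\delta_j=4\cdot10^{-j}\zeta_j,\qquad z_{j+1}=z_j+\delta_j,\qquad a_j=e^{-z_j^2/2}.$$
We have $\zeta_j\le\sqrt{(j+2)\kappa/2}+1+2^{j+2}$ and $\sqrt2+4\sum_{j\ge1}10^{-j}\sqrt{(j+2)/2}<1.97$. Hence $\lim z_j\le1.97\sqrt\kappa+12$. Because $1.97^2/2<2$, the limit $a_\infty=\lim a_j$ satisfies
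$$6/a_\infty\le Ce^{2\kappa}\tag{7}$$
for an absolute constant $C$.

Put $M=2L_{\rm buf}/a_\infty+2H^2$. By (3), $m(a)\le aM$ for all $a\ge a_\infty$. Define the events
$$F_0=\{\nu<\infty,\ W_{\nu,1}<a_1\},\qquad F_j=\{\nu<\infty,\ W_{\nu,j}\ge a_j,\ W_{\nu,j+1}<a_{j+1}\}\quad(j\ge1).$$
We claim that
$$\mathbb P(F_j)\le100^je^{-\zeta_j^2}M\qquad(j\ge0).\tag{8}$$

For $j=0$ this follows from Lemma 2, since $a_1=e^{-\zeta_0^2}$. Now fix $j\ge1$ and $k$. We may assume that $f_k$ is not almost everywhere zero, since otherwise $W_{k,j}=0$. Put $a=a_{j+1}$ and $c=e^{-(z_j+\delta_j/2)^2/2}$, so that $a<c<a_j$.

Given $\mathcal G_{k+j+1}$, we have $X_{t_{k+j}}=X_{t_{k+j+1}}+\sqrt{0.99\,t_{k+j}}\,\xi$ with $\xi$ standard Gaussian. Also $t_k-t_{k+j}\ge0.99\,t_k$. By Lemma 3(i), $\sqrt{2\log(1/W_{k,j})}$ is a $10^{-j}$-Lipschitz function of $\xi$. Thus the $2\zeta_j$-neighborhood of $\{\xi:W_{k,j}\ge a_j\}$ lies in $\{\xi:W_{k,j}\ge c\}$.

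Let $p'$ be the conditional probability of the latter set. On $\{W_{k,j+1}<a\}$, Markov's inequality gives both
$$p'\le\frac ac\qquad\text{and}\qquad p'\le\frac{\mathbb E_{\mathbb P}[(W_{k,j}-a)_+\mid\mathcal G_{k+j+1}]}{c-a}.$$
On that event, Lemma 3(ii) therefore yields
$$\mathbb P(W_{k,j}\ge a_j\mid\mathcal G_{k+j+1})\le e^{-\zeta_j^2}\frac{c}{(c-a)^2}\,\mathbb E_{\mathbb P}[(W_{k,j}-a)_+\mid\mathcal G_{k+j+1}].$$
Integrate over the event, sum over $k$, and apply Lemma 2:
$$\mathbb P(F_j)\le e^{-\zeta_j^2}\frac{c\,m(a)}{(c-a)^2}\le e^{-\zeta_j^2}\frac{ac}{(c-a)^2}M.$$
Finally, $(c-a)^2/(ac)=4\sinh^2(\frac12\log\frac ca)\ge\log^2\frac ca$, and $\log\frac ca\ge z_1\delta_j/2\ge10^{-j}$. This proves (8).

**Step 5: transfer to the sampler.** The event $F_j\cap\{\nu=k\}$ depends only on $U$ and the path over $[t_{k+j+1},T]$. If $\nu=k$ and $A^*\le\kappa$, then
$$A_{t_{k+j+1}}\le A_{t_{k-1}}+(j+2)\kappa\le U+(j+2)\kappa<b_j.$$
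In that case the sampler agrees on this interval with the process defining $\mathbb Q^{b_j}$. Hence $\mathbb Q(F_j,\,A^*\le\kappa)\le\mathbb Q^{b_j}(F_j)$. Lemma 1, (6) and (8) now give
$$\sum_{j\ge0}\mathbb Q(F_j,\,A^*\le\kappa)\le\sum_{j\ge0}\Big(100^je^{-6(j+1)}M+\frac\beta{y_j^2}+\frac\varepsilon{y_j}\Big)\le\frac M{300}+\frac\beta{12}+\frac\varepsilon2 .$$

If $\nu<\infty$ and no $F_j$ occurs, then $W_{\nu,j}\ge a_j$ for all $j$, so $V(X_0)\ge a_\infty$ by (5). By Markov's inequality, this has $\mathbb Q$-probability at most $L_{\rm buf}/a_\infty$. Consequently
$$\beta\le\mathbb Q(A^*>\kappa)+\frac{L_{\rm buf}}{a_\infty}+\frac M{300}+\frac\beta{12}+\frac\varepsilon2 .$$
Lemma 1 gives $M\le2L_{\rm buf}/a_\infty+4\varepsilon+10\beta$. Substituting and solving for $\beta$,
$$\beta\le1.2\,\mathbb Q(A^*>\kappa)+1.2\,L_{\rm buf}/a_\infty+0.6\,\varepsilon .$$
The proposition follows from $H^2\le2\varepsilon+5\beta$ and (7). ∎

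### A.2 Proof of Proposition 2

On every path, $A^*\le K^2\log100\le5K^2$. Apply Proposition 1 with $\kappa=5K^2$.

For the second claim, $G(x)=\mathbb E_xA$ lies in $[0,K^2\ell]$, with $\mathbb E_\pi G=L_{\rm ideal}$ and $\mathbb E_\mu G=L_{\rm buf}$. By (1), $L_{\rm ideal}\le2L_{\rm buf}+2K^2\ell H^2$. ∎

### A.3 Proof of Proposition 3

Let $\xi_i$ be the scaled label error at step $i$. The stochastic gradient is $g_i=\Psi^\top(\Psi(\theta_i-\theta^*)-\xi_i)$. Conditionally on the past,
$$\mathbb E|g_i|^2\le(K+v)^2,\qquad\mathbb E\langle g_i,\theta_i-\theta^*\rangle\ge L_{\rm buf}(\theta_i)/\ell-Kb .$$
With step size $h$, projection gives
$$|\theta_{i+1}-\theta^*|^2\le|\theta_i-\theta^*|^2-2h\langle g_i,\theta_i-\theta^*\rangle+h^2|g_i|^2 .$$
Summing yields $\sum_i\mathbb E\langle g_i,\theta_i-\theta^*\rangle\le K(K+v)\sqrt N$. Every iterate satisfies $\sigma_t|u_t|\le K$, so Proposition 2 applies to each. Averaging proves the claim. ∎

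### A.4 Proof of Proposition 4

Extend the sampler to $[T,2T]$ with zero drift and $X_{2T}=0$. Fix $t\le T$, put $h=t/4$, and condition on $X_{t+h}=x$. On $[t,t+h]$ the drift has norm at most $D=K/\sqrt t$.

*Upper bound for the trajectory.* For $0<v\le h$, put
$$\omega=\sqrt{v/h},\qquad a=v+\tfrac23v\omega,\qquad\Gamma_v=e^{(d+D^2h)\omega}\phi_a .$$
Since $\partial_va=1+\omega$ and $a\ge v$, at each point $z$ we have
$$\partial_v\Gamma-\tfrac12\Delta\Gamma=\Big[\frac{\omega d}{2v}+\frac{D^2}{2\omega}+\frac\omega2\Big(\frac{|z|^2}{a^2}-\frac da\Big)\Big]\Gamma\ge\frac{D|z|}a\Gamma=D|\nabla\Gamma| .$$
Let $f\ge0$ be smooth and compactly supported. By Itô's formula, $(\Gamma_v*f)(X_{t+v})$ is a bounded supermartingale as $v$ decreases to $0$, and it converges to $f(X_t)$. The conditional density of $X_t$ at $y$ is thus at most
$$e^{d+K^2/4}\phi_{5t/12}(y-x)\le e^{3d/2+K^2/4}\,\phi_t(0)\,e^{-|y-x|^2/t}.$$

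*Lower bound for the buffer.* Over $[0,5t/4]$ the drift moves the sampler by at most $2K\sqrt{5t/4}$. Hence $\mathbb E|X_0-x|^2\le(10K^2+5d/2)t$. By Jensen's inequality,
$$\mathbb E\,\phi_t(y-X_0)\ge e^{-10K^2-5d/2}\,\phi_t(0)\,e^{-|y-x|^2/t}.$$
Comparing the two bounds and averaging over $x$ proves the first claim.

*Comparison with the target.* Let $\bar s_t$ be the projection of $\nabla\log p_t$ onto the ball of radius $K/\sqrt t$, and let $\bar{\mathbb Q}$ be the law of its sampler started from $q_T$. Since $s_t$ lies in that ball, $|s_t-\bar s_t|\le|u_t|$. Girsanov's theorem with the usual localization [3], together with the first claim, gives
$$2\,\mathrm{KL}(\mathbb Q\|\bar{\mathbb Q})\le\int_0^T\mathbb E_{q_t}|u_t|^2dt\le e^{4d+11K^2}L_{\rm buf},$$
$$2\,\mathrm{KL}(\mathbb P\|\bar{\mathbb Q})\le\frac{\mathbb E_\pi|x|^2}T+\int_0^T\mathbb E_{p_t}\big(|\nabla\log p_t|-K/\sqrt t\big)_+^2dt .$$

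For $t\le\tau$, the last integrand is at most $J$, because convolution decreases Fisher information. For $t>\tau$, write $X_t=X_0+\sqrt t\,\xi$ under $\mathbb P$, so that $\sqrt t\,\nabla\log p_t(X_t)=-\mathbb E[\xi\mid X_t]$. Jensen's inequality and Gaussian concentration bound the integrand by
$$t^{-1}\mathbb E(|\xi|-K)_+^2\le2t^{-1}e^{-(K-\sqrt d)^2/2}.$$
The triangle inequality for $H$ completes the proof. ∎

### A.5 Proof of Proposition 5

**(a)** For $t\in[1,2]$, let $u_t(x)=5v\,\mathbf 1\{x_1<\rho/2\}$. Only the first coordinate $Y$ of the sampler is affected. Its true drift is $(\rho\tanh(\rho y/t)-y)/t$. During $[1,2]$, its total drift is therefore at least $7\rho/2$ whenever $Y<\rho/2$.

We have $\mathbb Q(Y_2<-2\rho)\le e^{-\rho^2/4}$. By Lévy's theorem, the largest fall of the driving Brownian motion over this unit interval has the law of $\max_{[0,1]}|B|$. It exceeds $\rho/4$ with probability at most $2e^{-\rho^2/32}$.

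Outside these two events, $Y$ is at least $\rho/2$ at some time in the window, because $-2\rho+7\rho/2-\rho/4>\rho/2$. After its last such time the drift is positive, so $Y_1\ge\rho/4$.

Below $t=1$ the sampler follows the true reverse process. It ends in $\{-v,v\}$, with odds $e^{-2\rho Y_1}$ for $-v$. Hence
$$\mu(\{-v\})\le e^{-\rho^2/4}+2e^{-\rho^2/32}+e^{-\rho^2/2}\le4\eta .$$
For $t\le2$, it follows that $p_t^{\mathcal B}(x_1<\rho/2)\le4\eta+e^{-\rho^2/16}\le5\eta$.

**(b)** We steer the samples around the place where their re-noised outputs will lie. Let $\Pi$ be the projection onto the first two coordinates. Define a continuous path in that plane as follows.

- For $t\ge2$, set $\gamma(t)=0$.
- As $t$ decreases from $2$ to $1$, let $\gamma$ move at constant speed from $0$ to $2v$ along a half circle centered at $v$.
- For $t\le1$, set $\gamma(t)=(1+t)v$.

The vector $c(t)=\gamma(t)/(1+t)-\gamma'(t)$ vanishes outside $[1,2]$ and has norm at most $5\rho$. Choose a $(3/\rho)$-Lipschitz cutoff $\chi$ with values in $[0,1]$, equal to $1$ on the disk of radius $\rho/3$ and to $0$ outside the disk of radius $2\rho/3$. Set
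$$u_t(x)=c(t)\,\chi(\Pi x-\gamma(t)).$$
This field is $15$-Lipschitz.

Let $Y$ be the true reverse process, which has drift $-y/(1+t)$, driven by the sampler's noise from the same initial point. On the event $\sup_{t\le2}|\Pi Y_t|\le\rho/3$, the path $Y_t+\gamma(t)$ solves the sampler's integral equation. By uniqueness, $X_0=Y_0+v$ on this event.

Read forward, $Y$ is Brownian motion started from $\mathcal N(0,I)$. By Lévy's maximal inequality, the event fails with probability at most $2\Pr(|\mathcal N(0,3I_2)|>\rho/3)=2\eta$. Thus $\mathrm{TV}(\mu,\mathcal N(v,I))\le2\eta$.

Finally, $|\gamma(t)-v|=\rho$ on $[1,2]$, so $u_t(x)\ne0$ implies $|\Pi x-v|\ge\rho/3$. This set has probability at most $\eta$ under $\mathcal N(v,(1+t)I)$, and hence at most $3\eta$ under $p_t^{\mathcal B}$. ∎
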